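# On the behavior of the hyperbolic augmented Lagrangian method on infeasible linearly constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *On the global convergence of a general class of augmented Lagrangian methods*, 2024], the hyperbolic augmented Lagrangian method is analyzed under a condition that forces the primal limit to be feasible. We ask what the method computes when its affine inequality constraints are inconsistent. Whereas the classical quadratic method shifts the constraints, we show that the hyperbolic method deletes some of them. If the primal sequence is bounded, the multipliers are $2^k\alpha+O(1)$, where $\alpha$ is zero or a Farkas certificate. If it converges, its limit is a KKT point of the problem without the violated constraints. We prove convergence for strictly convex objectives with bounded level sets under summable tolerances, and for full-rank linear programs with generic cost under exact subproblem solutions.

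We then study which constraints are deleted, assuming exact subproblem solutions, nondecreasing penalty parameters, and a $C^2$ objective with positive definite Hessian and bounded level sets. A nondegenerate candidate limit attracts a set of initial multipliers of positive measure if and only if its violation locally *maximizes* the optimal value over an associated polytope of minimal relaxations. If the penalty parameter is constant and there is a single irreducible infeasible subsystem, then almost every run ends up violating exactly one constraint, with no nondegeneracy assumption.

**Key words:** Nonlinear optimization, augmented Lagrangian methods, hyperbolic penalty, infeasible problems, Farkas certificates.

**AMS subject classifications:** 90C30, 90C25, 65K05.

## 1 Introduction

An optimization method is often applied before anyone knows whether the constraints are consistent, so it matters what it returns when they are not. For the Powell-Hestenes-Rockafellar (PHR) augmented Lagrangian this is well understood. With safeguarded multipliers, limit points are stationary for the sum of squared violations [5, 3]. Without safeguards, on convex problems and under mild assumptions, the iterates approach the solutions of the *closest feasible problem*, in which the constraints are shifted by the smallest vector that makes them consistent. This was proved for quadratic programs in [6] and extended in [8, 1]. Shifts that respect priorities among the constraints are computed in [19].

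In [4], Birgin, Haeser, Maculan and Mallma Ramirez developed a convergence theory that covers the hyperbolic augmented Lagrangian of Xavier [18], previously studied in [11, 12]. See [9] for related non-coercive penalty functions and [13] for an adaptation to generalized Nash equilibrium problems. The hyperbolic update multiplies each Lagrange multiplier by a factor in $(0,2)$, and for this reason, as observed in [4], it cannot be safeguarded. The theory in [4] assumes that the primal sequence converges, and it excludes infeasible limits by a constraint qualification. The authors point out that stationarity for an infeasibility measure is not readily available.

In this paper we determine what the hyperbolic method does with inconsistent affine constraints. We are not aware of an earlier description, and the answer is quite different from the one for the PHR function.

- *The violated constraints are deleted.* For any continuously differentiable objective, the limit of a convergent primal sequence is a KKT point of the problem from which the violated constraints have been removed. It also minimizes a weighted $\ell_1$ infeasibility measure, with weights given by a Farkas certificate that the method produces (Theorems 2.1 and 2.2).
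- *The primal sequence often converges.* This holds for any penalty parameters bounded away from zero in two cases: strictly convex objectives with bounded level sets and summable tolerances, and full-rank linear programs with generic cost and exact subproblem solutions (Theorem 3.1 and Lemma 3.1).
- *The choice of constraints is sparse, and locally the worst for the objective.* Suppose that the objective is $C^2$ with positive definite Hessian and bounded level sets, that subproblems are solved exactly, and that the penalty parameters do not decrease. Then we characterize the nondegenerate limits that are reached from a set of initial multipliers of positive measure. They correspond to local maximizers of the optimal value over polytopes of minimal relaxations (Theorems 4.1 and 4.2).

For instance, consider minimizing $x^2$ subject to $x\le -1$ and $x\ge 1$. The PHR method converges to $0$, which violates both constraints. From almost every initial multiplier, the hyperbolic method converges to $1$ or $-1$. These points violate one constraint each, and they maximize the objective on $[-1,1]$. Repairing a model by removing constraints is usually done with combinatorial tools [7]. Here it is the outcome of a smooth iteration that was designed for another purpose.

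The algorithm and the results that do not need convexity are presented in Section 2. Convex objective functions are treated in Section 3. Section 4 studies the choice of the deleted constraints. Conclusions are given in Section 5.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $v_+$ for the componentwise positive part of $v$, and $\mathbf 1$ for the vector of ones. Vector inequalities, including strict ones, are componentwise. For an index set $J$, $v_J$ and $A_J$ collect the corresponding components and rows. The letter $C$ denotes positive constants that may change from line to line.

## 2 The hyperbolic augmented Lagrangian algorithm

We consider the problem

$$\text{Minimize } f(x) \text{ subject to } g(x):=Ax-b\le 0, \tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable and $A\in\mathbb R^{p\times n}$ has rows $a_1^T,\dots,a_p^T$. Its Lagrangian is $L(x;\mu):=f(x)+\mu^Tg(x)$.

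A *Farkas certificate* is a vector $\beta\ge0$ with $A^T\beta=0$ and $b^T\beta<0$. One exists if and only if (1) is infeasible, and it satisfies $\beta^Tg(x)=-b^T\beta>0$ for all $x$.

When a point $x^*$ is under discussion, we write

$$V:=\{i\mid g_i(x^*)>0\},\qquad E:=\{i\mid g_i(x^*)=0\},\qquad I:=\{i\mid g_i(x^*)<0\}.$$

**Definition 2.1** *The reduced problem at $x^*$ consists of minimizing $f(x)$ subject to $g_i(x)\le0$ for $i\notin V$. We call $x^*$ a reduced KKT point when it is a KKT point of this problem, that is, when there is $r^*\in\mathbb R^p$ with*

$$\nabla f(x^*)+A^Tr^*=0,\qquad r^*\ge0,\qquad r_i^*=0 \text{ for } i\notin E. \tag{2}$$

The hyperbolic augmented Lagrangian and its multiplier update factor are

$$\mathcal L(x;\mu,\rho):=f(x)+\sum_{i=1}^p\Big(\mu_ig_i(x)+\sqrt{\mu_i^2g_i(x)^2+\rho^{-2}}\Big),\qquad h(t):=1+\frac{t}{\sqrt{1+t^2}}.$$

The method of [4, Section 3.2] reads as follows.

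**Algorithm 2.1:** *Hyperbolic augmented Lagrangian algorithm.*

**Step 0.** (Initialization) Choose $\mu^0>0$, $\rho_1>0$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Set $k\leftarrow1$.

**Step 1.** (Subproblem) Find $x^k$ with $\|\nabla\mathcal L(x^k;\mu^{k-1},\rho_k)\|\le\varepsilon_k$.

**Step 2.** (Multipliers) For each $i$, set $t_i^k:=\rho_k\mu_i^{k-1}g_i(x^k)$ and $\mu_i^k:=\mu_i^{k-1}h(t_i^k)$.

**Step 3.** (Penalty parameter) Choose $\rho_{k+1}\ge\rho_1$, set $k\leftarrow k+1$, and return to Step 1.

One admissible choice of $\rho_{k+1}$ is the adaptive rule of [4], with parameters $\tau\in[0,1)$ and $\gamma>1$:

**Step 3'.** Let $\Theta_k:=\max_i\max\{g_i(x^k)_+,|\mu_i^kg_i(x^k)|\}$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $\Theta_k\le\tau\Theta_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

Steps 1 and 2 give

$$e^k:=\nabla f(x^k)+A^T\mu^k,\qquad \|e^k\|\le\varepsilon_k. \tag{3}$$

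Our analysis is based on the amount by which the multipliers fall short of doubling,

$$\nu^k:=2\mu^{k-1}-\mu^k.$$

Since $h(t)+h(-t)=2$, we have $\nu_i^k=\mu_i^{k-1}h(-t_i^k)$. Thus $\nu^k$ is the update that the method would make for the *reversed* constraints $g(x)\ge0$. By (3), for $k\geq2$,

$$A^T\nu^k=\nabla f(x^k)-2\nabla f(x^{k-1})+2e^{k-1}-e^k. \tag{4}$$

**Lemma 2.1** *Let $\omega(t):=\sqrt{1+t^2}-t$. For all $i$ and all $k\ge1$:*

*(a) $0<\nu_i^k<2\mu_i^{k-1}$, and $g_i(x^k)>0$ if and only if $\nu_i^k<\mu_i^{k-1}$;*

*(b) $\nu_i^kg_i(x^k)\le\rho_1^{-1}\sqrt{\nu_i^k/(2\mu_i^{k-1})}\le\rho_1^{-1}$, and $\mu_i^kg_i(x^k)\ge-\rho_1^{-1}$;*

*(c) $1/\mu_i^k-1/\mu_i^{k-1}=-\rho_kg_i(x^k)\,\omega(t_i^k)\ge-\rho_kg_i(x^k)$.*

*Proof:* Item (a) holds because $h$ increases from $0$ to $2$ and $h(0)=1$.

For $t>0$ we have $h(-t)=\omega(t)/\sqrt{1+t^2}\le1/(2t^2)$. Hence $th(-t)\le\sqrt{h(-t)/2}\le1$ for every real $t$. Applying this at $t=t_i^k$ and at $t=-t_i^k$ gives (b).

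Item (c) follows from the identity $1/h(t)=1-t\omega(t)$, since $\omega(t)<1$ for $t>0$ and $\omega(t)>1$ for $t<0$. □

For any $z\in\mathbb R^n$ we have $(\nu^k)^Tg(z)=(\nu^k)^Tg(x^k)+(A^T\nu^k)^T(z-x^k)$. Therefore, by items (a) and (b), every index set $J$ satisfies

$$\sum_{i\in J}\nu_i^kg_i(z)\le\frac p{\rho_1}+\|A^T\nu^k\|\,\|z-x^k\|+2\sum_{i\notin J}\mu_i^{k-1}|g_i(z)|. \tag{5}$$

We first show that, along a bounded run, each multiplier either stays bounded or doubles up to a bounded error. No intermediate growth is possible.

**Theorem 2.1** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 2.1. Then $\{\nu^k\}$ is bounded, and there is $\alpha\ge0$ with $A^T\alpha=0$ such that*

$$\mu^k=2^k\alpha+r^k,\qquad r^k:=\sum_{j\ge1}2^{-j}\nu^{k+j}. \tag{6}$$

*In particular, $\{r^k\}$ is positive and bounded. Let $B:=\{i\mid\alpha_i>0\}$. For $i\in B$ and all large $k$,*

$$g_i(x^k)>0\qquad\text{and}\qquad \nu_i^kg_i(x^k)\le C2^{-k/2}. \tag{7}$$

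*The vector $\alpha$ is either zero or a Farkas certificate.*

*Proof:* For each of the finitely many sets $J$ such that $g_J(z)>0$ has a solution, fix one solution $z_J$. For $k\ge2$, let $J_k:=\{i\mid\mu_i^{k-1}>\mu_i^0\}$. By Lemma 2.1(c),

$$\sum_{j=1}^{k-1}\rho_jg_i(x^j)\ge\frac1{\mu_i^0}-\frac1{\mu_i^{k-1}}>0\qquad\text{for } i\in J_k.$$

Since $g$ is affine, a weighted average of $x^1,\dots,x^{k-1}$ solves $g_{J_k}(z)>0$. So $z_{J_k}$ is defined.

Apply (5) with $J=J_k$ and $z=z_{J_k}$. The right-hand side is bounded independently of $k$, by (4) and because $\mu_i^{k-1}\le\mu_i^0$ for $i\notin J_k$. The coefficients $g_i(z_{J_k})$ on the left take finitely many positive values. Hence $\nu_i^k\le C$ for $i\in J_k$. For the other indices, $\nu_i^k<2\mu_i^0$. Thus $\{\nu^k\}$ is bounded.

The positive vectors $2^{-k}\mu^k=\mu^0-\sum_{j\le k}2^{-j}\nu^j$ decrease to a limit $\alpha\ge0$, which gives (6). Dividing (3) by $2^k$ and taking limits gives $A^T\alpha=0$.

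For $i\in B$ we have $\nu_i^k/\mu_i^{k-1}\le C2^{-k}$, so (7) follows from Lemma 2.1(a,b). If $\alpha\ne0$, then $-b^T\alpha=\alpha^Tg(x^k)>0$ for large $k$. □

From now on, $\alpha$, $r^k$ and $B$ have the meaning given in Theorem 2.1. Notice that

$$r^k=2r^{k-1}-\nu^k,\qquad\nabla f(x^k)+A^Tr^k=e^k. \tag{8}$$

The exploding part of $\mu^k$ is therefore invisible in (3), and the bounded remainder $r^k$ can serve as a Lagrange multiplier.

**Theorem 2.2** *Let $\{x^k\}$ be generated by Algorithm 2.1 and assume that $x^k\to x^*$. Then $x^*$ is a reduced KKT point, and every limit point $r^*$ of $\{r^k\}$ satisfies (2). Moreover, $V\subseteq B\subseteq V\cup E$, and $x^*$ is a global minimizer of $\sum_i\alpha_ig_i(x)_+$. In particular, $\alpha\neq0$ if and only if $x^*$ is infeasible, and this happens if and only if (1) is infeasible.*

*Proof:* The inclusion $B\subseteq V\cup E$ follows from (7).

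Let $i\in V$. Then $\{\mu_i^k\}$ is eventually increasing, so $t_i^k$ is eventually bounded below by a positive constant, and $\mu_i^k\to\infty$. Thus $i\in B$. Now (7) gives $\nu_i^k\to0$, and (6) gives $r_i^k\to0$.

Let $i\in I$. Lemma 2.1(c) gives $1/\mu_i^k\to\infty$, so $r_i^k=\mu_i^k\to0$. Taking limits in (8) yields (2).

For every $x$,

$$\sum_i\alpha_ig_i(x)_+\ge\alpha^Tg(x)=\alpha^Tg(x^*)=\sum_i\alpha_ig_i(x^*)_+.$$

Finally, if (1) is infeasible, so is $x^*$. If $x^*$ is infeasible, then $B\supseteq V\ne\emptyset$. If $\alpha\neq0$, then it certifies that (1) is infeasible. □

The constraints must be affine for this conclusion to hold in general. With $f(x)=x^2$, the single constraint $(x-1)^2+1\le0$, and exact subproblem solutions, we have $\mu^k\to\infty$ and $x^k=\mu^k/(1+\mu^k)\to1$. This limit is not a stationary point of $f$.

On the other hand, deletion is shared by another update that saturates at a finite factor. Consider the log-sigmoid update [15], $\mu_i^k=2\mu_i^{k-1}/(1+\exp(-\rho_kg_i(x^k)))$, and assume (3), $\rho_k/k\to\infty$ and $x^k\to x^*$. For $i\in V$ we have $0<\nu_i^k\le2^k\mu_i^0\exp(-\rho_kg_i(x^k))\to0$, and for $i\in I$ we have $\nu_i^k<2\mu_i^{k-1}\to0$. By (4), $-\nabla f(x^*)$ lies in the closed cone generated by $\{a_i\}_{i\in E}$. So $x^*$ is again a reduced KKT point.

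## 3 Convex objective functions

When $f$ is convex, a reduced KKT point solves its reduced problem. In this section we remove the assumption that $\{x^k\}$ converges. We start with two situations in which it is bounded. A *vertex* of the constraints is a point at which $n$ constraints with linearly independent gradients are active, whether or not the others hold.

**Lemma 3.1** *A sequence $\{x^k\}$ generated by Algorithm 2.1 is bounded in each of the following cases.*

*(a) The function $f$ is convex and has bounded level sets. If $\varepsilon_k\equiv0$, the bound depends only on $f$, $g$ and $\rho_1$.*

*(b) The function $f$ is linear, $\operatorname{rank}A=n$, and $\varepsilon_k\equiv0$.*

*Proof:* (a) For each $J$ such that $g_J(z)\le0$ has a solution, fix one solution $\bar z_J$. Given $k$, choose $\lambda$ that minimizes $\mathbf 1^T\lambda$ subject to $0\le\lambda\le\mu^k$ and $A^T\lambda=A^T\mu^k$, and let $J$ be its support. No Farkas certificate is supported in $J$, since a small multiple of it could be subtracted from $\lambda$. So $z:=\bar z_J$ is defined. By convexity, (3) and Lemma 2.1(b),

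$$f(x^k)-f(z)\le(e^k)^T(x^k-z)+\lambda^T\big(g(z)-g(x^k)\big)\le\varepsilon_k\|x^k-z\|+\frac p{\rho_1}.$$

A convex function with bounded level sets grows at least linearly, and $\varepsilon_k\to0$. The claim follows.

(b) For $k\ge2$, (3) gives $A^T(\mu^k-\mu^{k-1})=0$. Also, $\mu_i^k-\mu_i^{k-1}=w_ig_i(x^k)$ with $w_i:=\rho_k(\mu_i^{k-1})^2/\sqrt{1+(t_i^k)^2}>0$. Hence $x^k$ minimizes $\sum_iw_ig_i(x)^2$. When $\operatorname{rank}A=n$, every weighted least-squares solution of $Ax=b$ with positive weights is a convex combination of the solutions of its nonsingular $n\times n$ subsystems [2]. So $x^k$ lies in the convex hull of the finitely many vertices. □

We call a cost vector $c$ *generic* when it is not a linear combination of fewer than $n$ of the vectors $a_i$, and $c^Tx$ takes distinct values at distinct vertices. This excludes a finite union of proper subspaces.

The usual dual ascent argument gives no information on an infeasible problem, because the dual values tend to infinity. We apply it to the remainder $r^k$ instead.

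**Theorem 3.1** *Assume that $f$ is convex and $\sum_k\varepsilon_k<\infty$, and let $\{x^k\}$ be a bounded sequence generated by Algorithm 2.1.*

*(a) The sequence $\{f(x^k)\}$ converges, and every limit point of $\{x^k\}$ solves its reduced problem.*

*(b) If $f$ is strictly convex, or if $f(x)=c^Tx$ with $c$ generic, then $\{x^k\}$ converges, so Theorem 2.2 applies.*

*(c) If $\{\rho_k\}$ is bounded and (1) is infeasible, then $\alpha$ is a Farkas certificate.*

*Proof:* (a) Let $D(x,y):=f(x)-f(y)-\nabla f(y)^T(x-y)\ge0$, and consider the bounded sequence $\ell_k:=L(x^k;r^k)$. By (8),

$$\ell_k-\ell_{k-1}=D(x^k,x^{k-1})+\sum_i(r_i^k-r_i^{k-1})g_i(x^k)+(e^{k-1})^T(x^k-x^{k-1}). \tag{9}$$

The last term is absolutely summable.

For $i\in B$, the $i$-th term of the sum equals $r_i^{k-1}g_i(x^k)-\nu_i^kg_i(x^k)$. By (7), its first part is eventually positive and its second part is absolutely summable.

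For $i\notin B$ we have $r_i^k=\mu_i^k$. With $\sigma:=r_i^{k-1}|g_i(x^k)|$, the $i$-th term equals

$$\frac{\rho_k\sigma^2}{\sqrt{1+\rho_k^2\sigma^2}}\ \ge\ \frac{\rho_1\sigma^2}{\sqrt{1+\rho_1^2\sigma^2}}.$$

So, for large $k$, the right-hand side of (9) consists of nonnegative terms and absolutely summable terms. Since $\{\ell_k\}$ is bounded, it converges, and

$$D(x^k,x^{k-1})\to0,\qquad r_i^{k-1}g_i(x^k)\to0\quad\text{for all } i. \tag{10}$$

As $0<r^k<2r^{k-1}$, we also have $r_i^kg_i(x^k)\to0$. Hence $f(x^k)=\ell_k-(r^k)^Tg(x^k)$ converges, and by (8) every limit point of $\{(x^k,r^k)\}$ satisfies (2).

(b) Let $f$ be strictly convex. Each limit point is the unique minimizer of $f$ subject to some subset of the constraints, so there are finitely many limit points. Moreover, (10) and boundedness imply $x^k-x^{k-1}\to0$. A bounded sequence with these two properties converges.

Let $f(x)=c^Tx$ with $c$ generic. By (2), each limit point is a vertex. By (a), all limit points have the same cost, so they coincide.

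(c) By (10), $t_i^k\to0$ for all $i\notin B$. Suppose that $\alpha=0$, so that $\omega(t_i^k)\to1$ for all $i$, and let $\beta$ be a Farkas certificate. By Lemma 2.1(c),

$$\sum_i\frac{\beta_i}{\mu_i^k}-\sum_i\frac{\beta_i}{\mu_i^{k-1}}=\rho_k\big(b^T\beta+o(1)\big).$$

Then $\sum_i\beta_i/\mu_i^k\to-\infty$, which is impossible. □

## 4 The choice of the deleted constraints

An infeasible problem may have exponentially many reduced KKT points. The following observation suggests which of them are preferred. With exact subproblem solutions, $A^T\mu^{k-1}=-\nabla f(x^{k-1})$ for $k\geq 2$. So, up to an additive constant, the $k$-th subproblem minimizes

$$f(x)-2\nabla f(x^{k-1})^Tx+\sum_i\Big(-\mu_i^{k-1}g_i(x)+\sqrt{(\mu_i^{k-1})^2g_i(x)^2+\rho_k^{-2}}\Big).$$

The sum is the hyperbolic penalty for the reversed constraints. The first two terms form the subproblem of the difference-of-convex algorithm [14] for $f-2f=-f$. One therefore expects the method to *maximize* $f$ over the region where $g_B\ge0$. We prove a precise version of this under the following assumption, which is in force throughout the section.

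**Assumption A** *Problem (1) is infeasible. The function $f$ is twice continuously differentiable, with positive definite Hessian and bounded level sets, and $\varepsilon_k\equiv0$. The penalty parameters either form a prescribed nondecreasing sequence or are computed by Step 3' from a prescribed $\rho_1$.*

Each subproblem then has a unique solution, and $\{x^k\}$ converges by Lemma 3.1 and Theorem 3.1.

We call a pair $(x^*,B)$ *admissible* when $x^*$ is a reduced KKT point and $B$ is the support of a Farkas certificate with $V\subseteq B\subseteq V\cup E$. There are finitely many such pairs, and every run produces one by Theorem 2.2. Let $\Omega(x^*,B)$ be the set of initial multipliers $\mu^0>0$ whose run produces $(x^*,B)$.

We call $x^*$ *nondegenerate* when $\{a_i\}_{i\in E}$ is linearly independent and $r_E^*>0$ in (2). For almost every perturbation of $b$ and linear perturbation of $f$, all reduced KKT points are nondegenerate. This follows by applying the genericity theorem of [16] to each subset of the constraints.

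We write $M:=E\setminus B$, so that $B$, $M$ and $I$ partition the indices. The decisive condition will be

$$\operatorname{rank}A_{B\cap E}=\operatorname{rank}A_B. \tag{11}$$

It says that $g_B(x^*)$ is a vertex of the polytope $\{g_B(x)\mid g_B(x)\ge0\}$.

### 4.1 Limits that are almost never reached

**Theorem 4.1** *Let Assumption A hold, and let $(x^*,B)$ be an admissible pair for which (11) fails. Suppose that*

*(i) $\{\rho_k\}$ is a prescribed bounded sequence, or*

*(ii) $x^*$ is nondegenerate.*

*Then $\Omega(x^*,B)$ has Lebesgue measure zero.*

The proof is in the spirit of the stable manifold arguments used to show that saddle points are avoided [10]. Our iteration, however, may be non-autonomous, is not invertible, and has unbounded orbits, so we argue directly. We show that two runs in $\Omega(x^*,B)$ can separate at rate at most $7/2$, whereas a rate of about $4$ would be needed to compensate for a change in one violated multiplier.

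*Proof:* Under Step 3', (6) shows that $2^{-k}\Theta_k\to\max_i\alpha_ig_i(x^*)>0$. Hence $\rho_{k+1}=\gamma\rho_k$ for all large $k$, and only countably many penalty sequences occur. It therefore suffices to treat a prescribed nondecreasing sequence.

We use the functions $h'(t)=(1+t^2)^{-3/2}$ and $\psi(t):=h(t)+th'(t)$. The partial derivatives of $\phi(m,s):=mh(\rho_kms)$ are

$$\partial_m\phi=\psi(\rho_kms),\qquad\partial_s\phi=\rho_km^2h'(\rho_kms)>0.$$

We have $\psi(0)=1$. For $t\le0$, $|\psi(t)|\le1$. For $t>0$, $|\psi(t)-2|=|th'(t)-h(-t)|\le t^{-2}$. Also, $\psi$ has finitely many zeros, because $\psi'(t)=(2-t^2)(1+t^2)^{-5/2}$.

*Part 1: preimages of null sets.* Consider one iteration $\mu\mapsto(x,\mu^+)$ with penalty parameter $\rho$, and let $t_i:=\rho\mu_ig_i(x)$. By the implicit function theorem, this map is $C^1$ on the positive orthant, and

$$\nabla^2f(x)\,dx+A^Td\mu^+=0,\qquad d\mu^+=P\,d\mu+QA\,dx,$$

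where $P=\operatorname{diag}(\psi(t_i))$ and $Q$ is diagonal and positive. If $P$ is nonsingular, then $d\mu^+=0$ implies $dx=0$ and $d\mu=0$. So $\mu\mapsto\mu^+$ is a local diffeomorphism there.

If $t_i$ equals a zero $t_0$ of $\psi$, then $\partial x/\partial\mu_i=0$, and hence $\partial t_i/\partial\mu_i=t_0/\mu_i\ne0$. Thus $P$ is singular only on a finite union of $C^1$ hypersurfaces. It follows that, for every $K$, preimages of null sets under the map $\mu^0\mapsto\mu^K$ are null.

*Part 2: uniform bounds.* Along a run from $\Omega(x^*,B)$, we have $t_i^k\to+\infty$ for $i\in B$, $\mu_I^k\to0$, and $\{\mu_M^k\}$ is bounded. Moreover, $t_i^k\to0$ for $i\in M$. In case (i) this holds because $g_i(x^k)\to0$. In case (ii) it holds because $\mu_i^k=r_i^k\to r_i^*>0$, so that $h(t_i^k)\to1$.

Given $R\in\mathbb N$, $\eta>0$ and $K\in\mathbb N$, let $\Omega'$ be the Borel set of all $\mu^0\in\Omega(x^*,B)$ such that, for all $k\ge K$,

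$$\begin{gathered}\|x^k-x^*\|\le\eta,\qquad \mu_i^k\ge2^k/R\ \text{ and }\ t_i^k\ge1/\eta\quad(i\in B),\\ \mu_i^k\le R\ \text{ and }\ |t_i^k|\le\eta\quad(i\in M),\qquad \mu_i^k\le\eta\quad(i\in I).\end{gathered}$$

It suffices to show that, for each $R$, there is $\eta>0$ such that $\Omega'$ is null for all large $K$. Fix $R$. Below, $\eta$ is small, the constants $C$ do not depend on $\eta$ or $K$, and $\delta$ denotes quantities that tend to zero with $\eta$, uniformly in $K$ and in the runs considered.

Since (11) fails, there are $w\in\mathbb R^n$ and $i_0\in V$ with $A_{B\cap E}w=0$ and $a_{i_0}^Tw\ne0$. Take two runs $(x^k,\mu^k)$ and $(\hat x^k,\hat\mu^k)$ from $\Omega'$ such that $\mu^K$ and $\hat\mu^K$ differ at most in component $i_0$. We will prove that $\mu^K=\hat\mu^K$.

Put $\xi^k:=x^k-\hat x^k$, $y^k:=\mu^k-\hat\mu^k$ and $H:=\nabla^2f(x^*)$. By (3), for $k\ge K$,

$$H_k\xi^k+A^Ty^k=0\quad\text{with}\quad\|H_k-H\|\le\delta. \tag{12}$$

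In particular, $\|\xi^k\|\le C\|y^k\|$ and $\|A^Ty^k\|\le C\|\xi^k\|$.

For $k>K$ we apply the mean value theorem to $\phi$, one variable at a time. For $i\notin M$, we vary $s$ with $m$ fixed at the larger of $\mu_i^{k-1}$ and $\hat\mu_i^{k-1}$. For $i\in M$, we vary $s$ with $m$ fixed at the smaller one. This gives

$$y_i^k=P_i^ky_i^{k-1}+Q_i^ka_i^T\xi^k,\qquad Q_i^k>0, \tag{13}$$

where

$$\begin{aligned}
&|P_i^k-2|\le\delta &&(i\in B),\\
&|P_i^k-2|\le C4^{-k},\quad Q_i^k\le C2^{-k} &&(i\in V),\\
&|P_i^k|\le1,\quad Q_i^k\le\delta &&(i\in I),\\
&|P_i^k-1|\le\delta,\quad \Big|\frac{Q_i^k}{\rho_k\min\{\mu_i^{k-1},\hat\mu_i^{k-1}\}^2}-1\Big|\le\delta\qquad &&(i\in M).
\end{aligned} \tag{14}$$

For $V$ and $I$ we used that $g_i$ is bounded away from zero near $x^*$, together with $h'(t)\le|t|^{-3}$ and $|t|h'(t)\le1$, respectively. For $i\in M$, all intermediate values of $\rho_kms$ lie in $[-\eta,\eta]$. Since $\{\rho_k\}$ is nondecreasing and $h(t_i^k),h(\hat t_i^k)\ge1-\eta$, we also have $Q_i^{k+1}\ge(1-\delta)Q_i^k$ for $i\in M$.

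*Part 3: the growth estimate.* Let $U:=B$ in case (i) and $U:=V$ in case (ii). Define

$$Y_k:=\|y_I^k\|,\qquad Z_k^2:=(\xi^k)^TH\xi^k+\sum_{i\in M}\frac{(y_i^k)^2}{Q_i^k},\qquad W_k:=\|y_U^k\|.$$

For $k=K$ the sum is taken to be zero, as $y_M^K=0$. We have

$$\|y^k\|\le C(Y_k+Z_k+W_k). \tag{15}$$

In case (i), this holds because $Q_i^k\le C$ for $i\in M$. In case (ii), it follows from (12) and the linear independence of $\{a_i\}_{i\in E}$.

Let $k>K$, $S_k:=\|y^k\|+\|y^{k-1}\|$ and $d^k:=y^k-2y^{k-1}$. From (13) and (14),

$$Y_k\le Y_{k-1}+\delta S_k. \tag{16}$$

By (12), $H_k\xi^k-2H_{k-1}\xi^{k-1}+A^Td^k=0$. Taking the inner product with $\xi^k$, we get

$$(\xi^k)^TH\xi^k-2(\xi^k)^TH\xi^{k-1}+\sum_id_i^ka_i^T\xi^k\le\delta S_kZ_k.$$

Here $d_i^ka_i^T\xi^k=Q_i^k(a_i^T\xi^k)^2+(P_i^k-2)y_i^{k-1}a_i^T\xi^k$. This is at least $-\delta S_kZ_k$ for $i\in B$ and at least $-CY_{k-1}Z_k$ for $i\in I$. For $i\in M$, (13) gives

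$$d_i^ka_i^T\xi^k=\frac{(y_i^k-2y_i^{k-1})(y_i^k-P_i^ky_i^{k-1})}{Q_i^k}\ge\frac{(y_i^k)^2}{Q_i^k}-(3+\delta)\frac{|y_i^k|\,|y_i^{k-1}|}{Q_i^k}.$$

Using the Cauchy-Schwarz inequality and $Q_i^k\ge(1-\delta)Q_i^{k-1}$ (the last term vanishes when $k=K+1$), we obtain

$$Z_k\le(3+\delta)Z_{k-1}+CY_{k-1}+\delta S_k. \tag{17}$$

We claim that

$$W_k\le(2+\delta)W_{k-1}+C(Y_k+Y_{k-1}+Z_k+Z_{k-1}). \tag{18}$$

In case (ii), this is immediate from (13) and (14). In case (i), let $u:=(Q_i^ka_i^T\xi^k)_{i\in B}$. Then

$$A_B^Tu=A^Td^k-\sum_{i\notin B}d_i^ka_i-\sum_{i\in B}(P_i^k-2)y_i^{k-1}a_i,$$

so $\|A_B^Tu\|\le C(Y_k+Y_{k-1}+Z_k+Z_{k-1})+\delta W_{k-1}$.

To bound $u$ itself, we use an argument familiar from the theory of scaled projections [17]. For each of the finitely many sign patterns of the vectors $A_B\xi$, fix one $\bar\xi$ that realizes it. The vector $u$ has the sign pattern of $A_B\xi^k$. For the corresponding $\bar\xi$ we therefore have $\bar\xi^TA_B^Tu=\sum_i|u_i|\,|a_i^T\bar\xi|\ge\|u\|/C$. Thus $\|u\|\le C\|A_B^Tu\|$, and (18) follows from (13).

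By (15)–(18), the vector $X_k:=(Y_k,Z_k,W_k)^T$ satisfies

$$X_k\le TX_{k-1}+\delta\big(\|X_k\|+\|X_{k-1}\|\big)\mathbf 1,$$

where $T\ge0$ is lower triangular with diagonal $(1,3,2)$ and does not depend on $\eta$ or $K$. Choose $\pi>0$ with $\pi^TT\le3.2\,\pi^T$. Then fix $\eta$ so small that $\pi^TX_k\le\frac72\pi^TX_{k-1}$ for all $k>K$. Since $\|X_K\|\le C\|y^K\|$, we conclude that

$$\|\xi^k\|+\|y^k\|\le C(7/2)^{k-K}\|y^K\|\qquad\text{for } k\ge K. \tag{19}$$

*Part 4: conclusion.* Let $\alpha$ and $\hat\alpha$ be the certificates of the two runs. For $i\in V$, (13), (14) and (19) give $|d_i^k|\le C2^{-k}(7/2)^{k-K}\|y^K\|$. Therefore

$$|\alpha_i-\hat\alpha_i-2^{-K}y_i^K|\le\sum_{k>K}2^{-k}|d_i^k|\le C4^{-K}\|y^K\|.$$

Both certificates have support $B$ and lie in the kernel of $A^T$. By the choice of $w$, this gives $\sum_{i\in V}(\alpha_i-\hat\alpha_i)a_i^Tw=0$. Hence

$$|a_{i_0}^Tw|\,2^{-K}\|y^K\|\le C4^{-K}\|y^K\|,$$

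and so $y^K=0$ when $K$ is large.

Thus the image of $\Omega'$ under $\mu^0\mapsto\mu^K$ meets each line parallel to the $i_0$-th axis at most once. As a continuous image of a Borel set, it is Lebesgue measurable, so it is null by Fubini's theorem. By Part 1, $\Omega'$ is null. □

Recall that an *irreducible infeasible subsystem* is an inconsistent set of constraints all of whose proper subsets are consistent.

**Corollary 4.1** *Let Assumption A hold. Suppose that $\{\rho_k\}$ is a prescribed bounded sequence, or that all reduced KKT points are nondegenerate. Then, for almost every $\mu^0>0$, the limit $x^*$ violates at most $|B|-\operatorname{rank}A_B\le p-\operatorname{rank}A$ constraints. If (1) has exactly one irreducible infeasible subsystem, then, for almost every $\mu^0>0$, the limit violates exactly one constraint and minimizes $f$ subject to all the others.*

*Proof:* By Theorem 4.1, (11) holds for almost every $\mu^0$. In that case,

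$$|V|=|B|-|B\cap E|\le|B|-\operatorname{rank}A_B=\dim\ker A_B^T\le\dim\ker A^T=p-\operatorname{rank}A.$$

For the second claim, write $\alpha$ as a sum of nonzero vectors $\beta\ge0$ with $A^T\beta=0$ and minimal support. By (7), each of them is a Farkas certificate. By minimality, the support of each is an irreducible infeasible subsystem. If there is only one such subsystem, then $B$ is itself a minimal support, so $\dim\ker A_B^T=1$. □

In contrast, at a minimizer $x$ of $\|g(x)_+\|$, the vector $g(x)_+$ is a Farkas certificate. So the solution of the closest feasible problem violates *every* constraint of that subsystem.

### 4.2 Limits that attract an open set of multipliers

For an admissible pair $(x^*,B)$, let

$$F_B:=\{g(x)_+\mid g_i(x)\ge0 \text{ for } i\in B,\ g_i(x)\le0\text{ for } i\notin B\},\qquad v(s):=\min\{f(x)\mid g(x)\le s\}.$$

Let $\beta$ be a Farkas certificate with support $B$. Since $\beta^Tg$ is constant, $F_B$ is a polytope, and

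$$s\in F_B\ \text{ and }\ g(x)\le s\quad\text{imply}\quad g_B(x)=s_B. \tag{20}$$

So each $s\in F_B$ is a minimal relaxation: it restores feasibility, and no smaller nonnegative vector does. The number $v(s)$ is the optimal value of the relaxed problem. The vector $s^*:=g(x^*)_+$ belongs to $F_B$, and $v(s^*)=f(x^*)$ because $x^*$ solves its reduced problem.

**Theorem 4.2** *Let Assumption A hold, and let $(x^*,B)$ be an admissible pair with $x^*$ nondegenerate. The following statements are equivalent:*

*(a) $\Omega(x^*,B)$ is not a Lebesgue null set;*

*(b) $\Omega(x^*,B)$ has nonempty interior;*

*(c) condition (11) holds;*

*(d) $s^*$ is a local maximizer of $v$ on $F_B$.*

*When they hold, the local maximizer is strict.*

*Proof:* Clearly (b) implies (a), and (a) implies (c) by Theorem 4.1.

*(c) implies (b).* For $\mu\in\mathbb R^p$, let $\Pi\mu$ be the vector that vanishes on $V$, agrees with $\mu$ outside $B$, and satisfies

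$$\sum_{i\in B\cap E}(\Pi\mu)_ia_i=\sum_{i\in B}\mu_ia_i.$$

By (11) and nondegeneracy, this defines a linear map, with $A^T\Pi\mu=A^T\mu$, $\Pi\beta=0$ and $\Pi r^*=r^*$.

We consider initial multipliers for which $\Pi\mu^0$ is close to $r^*$. By the inverse function theorem, there is then $x^0$ close to $x^*$ with $\nabla f(x^0)+A^T\mu^0=0$. So (4) holds for $k=1$ as well, with $e^0=0$. By Lemma 3.1(a), all iterates lie in a compact set that does not depend on $\mu^0$.

Let $\lambda^k:=\Pi\mu^k$ and $m_k:=\min_{i\in B}\mu_i^k$. The point $x^k$ minimizes $L(\cdot\,;\lambda^k)$, and

$$\Delta_k:=f(x^*)-L(x^k;\lambda^k)=D(x^*,x^k)+\sum_{i\in I}\mu_i^k|g_i(x^*)|,$$

with $D$ as in the proof of Theorem 3.1. When $\Delta_k$ is small, $x^k$ is close to $x^*$ and $\mu_I^k$ is small. By linear independence, $\lambda^k$ is then close to $r^*$. Fix $\epsilon>0$ such that $\Delta_k\le\epsilon$ implies that $\lambda_E^k>0$, that $\|\lambda^k-r^*\|\le1$, and that $x^k$ lies in a fixed closed ball around $x^*$ containing no other reduced KKT point.

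By linear independence, there is a point $z$ near $x^*$ with $g_B(z)>0$. If $\Delta_{k-1}\le\epsilon$, then (4) and (5) with $J=B$ give $\nu_i^k\le C_1$ for $i\in B$, where $C_1$ does not depend on $\mu^0$ or $k$. If also $m_{k-1}\ge2C_1$, then $m_k\ge\frac32m_{k-1}$, and $g_B(x^k)>0$ by Lemma 2.1(a).

Now $\lambda^k=2\lambda^{k-1}-\Pi\nu^k$, and $(\lambda_i^k-\lambda_i^{k-1})g_i(x^k)\ge0$ for $i\notin B$. Using $L(x^k;\lambda^{k-1})\ge L(x^{k-1};\lambda^{k-1})$, we obtain

$$\begin{aligned}
\Delta_k-\Delta_{k-1}&\le-(\lambda^k-\lambda^{k-1})^Tg(x^k)\le\sum_{i\in B\cap E}\big((\Pi\nu^k)_i-\lambda_i^{k-1}\big)g_i(x^k)\\
&\le\sum_{i\in B\cap E}(\Pi\nu^k)_i\,a_i^T(x^k-x^*)=\sum_{i\in B}\nu_i^k\big(g_i(x^k)-g_i(x^*)\big)\le\frac{C_2}{\sqrt{m_{k-1}}}.
\end{aligned}$$

The last step uses $g_B(x^*)\ge0$ and Lemma 2.1(b).

Require that $\Pi\mu^0$ be so close to $r^*$ that $\Delta_0<\epsilon/2$, that $m_0>2C_1$, and that $C_2\sum_{j\ge0}\big((3/2)^jm_0\big)^{-1/2}<\epsilon/2$. These conditions define an open set of initial multipliers. It contains $r^*+\theta\mathbf 1+\sigma\beta$ for small $\theta>0$ and large $\sigma$.

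For such $\mu^0$, induction gives $\Delta_k\le\epsilon$ and $m_k\ge(3/2)^km_0$ for all $k$. Hence the limit of $\{x^k\}$ is $x^*$, and the unbounded multipliers are exactly those in $B$. That is, $\mu^0\in\Omega(x^*,B)$.

*(c) implies (d).* Let $s\in F_B$ be close to $s^*$, with $s\ne s^*$. By (11), $s_{B\cap E}$ determines $s$. Hence $s_{B\cap E}\ne0$, while $s_M=0$.

Choose $d$ with $A_Ed=s_E$ and $\|d\|\le C\|s_E\|$. By (11) again, $g_B(x^*+d)=s_B$, so $g(x^*+d)\le s$. Therefore

$$v(s)\le f(x^*+d)=f(x^*)-(r_E^*)^Ts_E+O(\|s_E\|^2)<f(x^*)=v(s^*),$$

because $r_E^*>0$ and $s_E\ge0$. So $s^*$ is a strict local maximizer.

*(d) implies (c).* Suppose that (11) fails, and take $w$ with $A_{B\cap E}w=0$ and $A_Vw\ne0$. By linear independence, there is $w'$ with $A_{B\cap E}w'=0$ and $A_Mw'=-\mathbf 1$. For large $\sigma$, the vector $d:=w+\sigma w'$ satisfies $A_Md\le0$ and $A_Vd\ne0$.

For small $\theta>0$, the vector $s:=g(x^*+\theta d)_+$ belongs to $F_B$, vanishes outside $V$, and differs from $s^*$. The minimizer that defines $v(s)$ is then feasible for the reduced problem at $x^*$, and it differs from $x^*$ by (20). Since $x^*$ is the unique solution of that problem, $v(s)>v(s^*)$. Thus (d) fails. □

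### 4.3 An example

Consider the $n+1$ constraints

$$g_0(x):=x_1+\dots+x_n+1\le0,\qquad g_j(x):=1-x_j\le0,\quad j=1,\dots,n.$$

The Farkas certificates are the positive multiples of $\mathbf 1$, and the reversed constraints define a simplex $\Sigma:=\{x\mid g(x)\ge0\}$.

Let $f(x)=\frac12\|x\|^2$. The closest feasible problem is solved by the origin, which violates all the constraints.

There is one reduced KKT point for each proper subset $E$ of the indices. Writing $J:=E\setminus\{0\}$, its coordinates in $J$ equal $1$. Its other coordinates equal $0$ if $0\notin E$, and $-(|J|+1)/(n-|J|)$ if $0\in E$. All of these $2^{n+1}-1$ points are nondegenerate, and (11) holds exactly when $|E|=n$.

Under Assumption A, the method therefore converges to a vertex of $\Sigma$ from almost every initial multiplier. Each of the $n+1$ vertices attracts an open set, and each is a strict local maximizer of $f$ on $\Sigma$.

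Now let $f(x)=c^Tx$ with $c$ generic, and solve the subproblems exactly. By Lemma 3.1 and Theorem 3.1, every run whose subproblems have solutions converges to a reduced KKT point $x^*$, and $x^*\in\Sigma$ by Theorem 2.2. For $x\in\Sigma$, (2) gives

$$c^Tx=c^Tx^*-(r^*)^Tg(x)\le c^Tx^*.$$

So, when asked to minimize $c^Tx$ subject to $g(x)\le0$, the method returns the global maximizer of $c^Tx$ subject to $g(x)\ge0$.

## 5 Conclusions

The hyperbolic update can at most double a multiplier. This is what prevents the method from being safeguarded, and it also governs its behavior on infeasible problems with affine constraints. Along a bounded run, the multipliers split into a part that doubles along a Farkas certificate and a bounded remainder. When the primal sequence converges, the remainder supplies Lagrange multipliers for the problem without the violated constraints. A user of the method thus obtains a proof of infeasibility, a list of constraints to remove, and a KKT point of the remaining problem.

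Under the assumptions of Section 4, the list is typically short in the sense of Corollary 4.1, but we do not claim that it is minimal in general. At nondegenerate limits, the relaxation selected from almost every start is locally the worst for the objective among those in $F_B$. It may also depend on the initial multipliers, as the example shows. The output should therefore not be read as a best compromise between conflicting constraints.

Several cases remain open. We have not proved convergence of the whole primal sequence for general convex objectives, or for linear programs with non-generic cost. Theorem 4.1 does not cover degenerate limits with unbounded penalty parameters. We have also not considered bound constraints kept in the subproblems, or the effect of rounding errors on multipliers of size $2^k$.
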